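# The Attainable Order of Single-Rank Quasi-Newton Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study all quasi-Newton methods for $n\ge2$ nonlinear equations that take unit steps and restore the secant equation after each step by a correction of rank one. The zero is nonsingular and the Jacobian is Lipschitz there. It is shown that no deterministic method with a bounded stability parameter $\rho$ can guarantee an R-order above $2^{1/(2n-1)}$, whatever use it makes of earlier steps. For $n\ge3$ the bound is attained, and Broyden's method is optimal in this class. Further, every $C^2$ system satisfying a mild condition on its second derivative has an open set of starting data from which all corrections with $\rho$ below a given bound yield the same order, which is less than $3^{1/(2n)}$. If $\rho$ may grow like $\|s\|^{-\beta/n}$, where $s$ is the step and $\beta>\frac12\log3$ is fixed, the best guaranteed order is $1+(\beta+o(1))/n$ as $n\to\infty$.

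## 1. Introduction

Let $f(x)=0$ be a system of $n\ge2$ equations in $n$ unknowns, with a solution $x^*$ at which $A=f'(x^*)$ is nonsingular. Write $f_k=f(x_k)$. A single-rank method with unit steps has the form

$$B_ks_k=-f_k,\qquad x_{k+1}=x_k+s_k,\qquad y_k=f_{k+1}-f_k,\tag{1.1}$$

$$B_{k+1}=B_k+(y_k-B_ks_k)\,q_k^TB_k/q_k^TB_ks_k,\tag{1.2}$$

where the vector $q_k$ is at our disposal. We put $e_k=x_k-x^*$ and $E_k=A^{-1}B_k-I$, and use the Euclidean and spectral norms.

Broyden [4] compared these methods by means of the parameter

$$\rho_k=\|s_k\|\,\|B_k^Tq_k\|/|q_k^TB_ks_k|\ \ge 1.\tag{1.3}$$

On a linear system $\|E_{k+1}\|\le\rho_k\|E_k\|$. Also, for fixed $q_k$, an error $\Delta$ in $y_k$ changes $B_{k+1}$ by $\rho_k\|\Delta\|/\|s_k\|$ in norm. Broyden's own method [3] has $\rho_k=1$ and is norm-reducing. The secant method instead reduces the rank of $E_k$ on linear systems, but its $\rho_k$ can be arbitrarily large. He left open which property is of more use on nonlinear systems [4, Section 4].

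Much has since been learned about individual methods. Broyden's method is locally superlinearly convergent [5], with explicit rates given in [10]. Gay [6] proved that single-rank methods terminate on linear systems within $2n$ steps (see also [13]), and deduced that Broyden's method has R-order at least $2^{1/(2n)}$. Mannel's experiments [11] suggest that $2n$ can be replaced by $2n-1$. The secant method has R-order at least the positive root of $t^{n+1}=t^n+1$, which is $1+(1+o(1))(\log n)/n$, provided its points remain in general position [14]. That order is obtained without the proviso in [8], but with the help of derivative information.

One might hope that a careful choice of $q_k$ would keep $\rho_k$ bounded and still gain some of the speed of the secant method. We show that in the worst case it gains nothing, and we determine how fast $\rho_k$ must be allowed to grow for a given improvement.

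The *order* of a convergent run is its R-order, $\liminf_k(\log(1/\|e_k\|))^{1/k}$. It is infinite if the run terminates. A *rule* gives $q_k$ as an arbitrary function of $x_0,B_0,f_0,\dots,f_{k+1}$. It is of *class $\alpha$* if, for some constant $R\ge1$, it always satisfies

$$\rho_k\le R\max(1,\|s_k\|^{-\alpha}).\tag{1.4}$$

A rule *guarantees* order $\omega$ if for every $K$ there is an $\varepsilon>0$ with the following property. Whenever $f$ is $C^1$, $\|A\|,\|A^{-1}\|\le K$,

$$\|A^{-1}f'(x)-I\|\le K\|x-x^*\|\quad\text{for }\|x-x^*\|\le1,\tag{1.5}$$

and $\|e_0\|,\|E_0\|\le\varepsilon$, the run is defined and converges to $x^*$ with order at least $\omega$. Let $\Omega_n(\alpha)$ be the supremum of the orders guaranteed by rules of class $\alpha$. We prove that

$$\Omega_n(0)=2^{1/(2n-1)}\qquad(n\ge3),\tag{1.6}$$

and that, for $n\ge2$ and $3^{1/(2n)}-1\le\alpha\le1$,

$$\frac1{\log(1+\alpha)}\le\frac1{\log\Omega_n(\alpha)}\le\frac1{\log(1+\alpha)}+\min_{p=1,2,\dots}\frac{n+p}{\log(1+p)}.\tag{1.7}$$

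The quantity $1/\log\omega$ is proportional to the number of steps needed to double the number of correct digits.

The principal results are Theorems 2 and 3, which limit all rules at once. Theorem 2 constructs an unfavourable system for any rule of class 0. Theorem 3 takes a given system, and applies even if $q_k$ is chosen with complete knowledge of $f$. Theorems 1 and 4 supply the bounds in the other direction. Arithmetic is exact throughout.

## 2. General Recurrences

Multiplying $f$ and $B_k$ by $A^{-1}$ and moving the origin, we may suppose in the analysis that

$$x^*=0,\qquad f(x)=x+N(x),\qquad B_k=I+E_k.$$

With $q_k$ replaced by $A^Tq_k$, the steps and the $\rho_k$ are unchanged. When discussing one step we drop $k$ and mark the next values by a plus sign.

Write $s=\sigma u$, where the scalar $\sigma\ne0$ will be chosen as convenient. Put

$$v=B^Tq/q^TBu,\qquad g=(y-s)/\sigma,\qquad w=g-Eu.$$

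Then $v^Tu=1$, $\rho=\|u\|\|v\|$ and $\sigma g=N(x^+)-N(x)$. Equations (1.1) and (1.2) become

$$E^+=E+wv^T,\qquad (I+E^+)s^+=-\sigma w.\tag{2.1}$$

Choosing $q$ is equivalent to choosing $v$ with $v^Tu=1$. Define scalars $a_i$ and matrices $W_i$ by

$$\det(\lambda I-E)=\sum_{i=0}^na_i\lambda^{n-i},\qquad \operatorname{adj}(\lambda I-E)=\sum_{i=0}^{n-1}W_i\lambda^{n-1-i},$$

with $a_i=0$ for $i>n$ and $W_i=0$ for $i\ge n$. The $W_i$ are polynomials in $E$, and

$$W_0=I,\qquad W_{i+1}=EW_i+a_{i+1}I\quad(i\ge0).\tag{2.2}$$

**LEMMA 1.** *If $B^+$ is nonsingular, then*

$$a_i^+=v^TW_iu-v^TW_{i-1}g\qquad(1\le i\le n),\tag{2.3}$$

*and, for $0\le i\le n-1$,*

$$W_i^+\frac{s^+}\sigma=\sum_{l=i}^{n-1}(-1)^{l-i}\Big(W_{l+1}u-a_{l+1}u-W_lg+a_{l+1}^+\frac{s^+}\sigma\Big).\tag{2.4}$$

*Proof.* For any square matrix $M$,

$$\det(M-wv^T)=\det M-v^T(\operatorname{adj}M)w,\qquad \operatorname{adj}(M-wv^T)\,w=(\operatorname{adj}M)w.$$

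The second identity follows from Cramer's rule by column operations. Taking $M=\lambda I-E$ gives $a_i^+=a_i-v^TW_{i-1}w$ and $W_i^+w=W_iw$. By (2.2),

$$-W_iw=W_{i+1}u-a_{i+1}u-W_ig,$$

and (2.3) follows. Multiplying the second equation of (2.1) by $W_i^+$ gives

$$(W_i^++W_{i+1}^+-a_{i+1}^+I)s^+=-\sigma W_iw.$$

Back-substitution from $W_n^+=0$ yields (2.4). ∎

We first sharpen Gay's bound, allowing any choice of $q$ for which the iteration is stable.

**THEOREM 1.** *Let (1.5) hold, and let a run converge to $x^*$ with $\rho_k$, $\|B_k\|$ and $\|B_k^{-1}\|$ bounded. Its order is at least $2^{1/(2n-1)}$ if $n\ge3$, and at least $(5/2)^{1/4}$ if $n=2$.*

*Proof.* We may assume that the run does not terminate. Take $\sigma_k=\|s_k\|$ and $r_k=\sigma_{k+1}/\sigma_k$. Let $\lesssim$ denote inequality up to a constant factor for all large indices. The quantities $\sigma_k$, $\|f_k\|$ and $\|x_k\|$ are comparable, and $\|x_{k+1}\|\le\|x_k\|+\sigma_k$. Hence $r_k\lesssim1$ and $\|g_k\|\lesssim\sigma_k$.

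Let $Z_{k,i}$ be the value of $\max_{l\ge i}\|W_lu\|$ at step $k$. Thus $Z_{k,0}\ge1$ and $Z_{k,n}=0$. Use (2.3) at steps $k-1$ and $k$ to bound $a_{l+1}$ and $a_{l+1}^+$ in (2.4). This gives

$$r_kZ_{k+1,i}\lesssim\max(Z_{k,i+1},\,Z_{k-1,i+1},\,\sigma_{k-1})\qquad(0\le i\le n-1).$$

Start with $i=0$ and apply this inequality repeatedly to a largest term on the right, until that term is the third. We obtain indices $k=k_1>\dots>k_p$, with $p\le n$ and successive differences 1 or 2, such that

$$r_{k_1}\cdots r_{k_p}\lesssim\sigma_{k_p-1}.\tag{2.5}$$

The omitted ratios are bounded, so $\sigma_{k+1}\lesssim\sigma_{k_p}\sigma_{k_p-1}$.

Put $m=2n-1$, $k=j+m-1$ and $\pi_j=\sigma_j\sigma_{j-1}$. Since $k_p\ge j$, we always have $\sigma_{j+m}\lesssim\pi_j$. According as $k_p>j$ or $k_p=j$, we also have

$$\text{(I)}\quad\sigma_{j+m}\lesssim\pi_{j+1},\qquad\text{or}\qquad\text{(II)}\quad r_jr_{j+2}\cdots r_{j+m-1}\lesssim\sigma_{j-1}.$$

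There are three cases.

- If (I) holds at $j-1$, then $\sigma_{j+m}\lesssim\sigma_{j+m-1}\lesssim\pi_j$, so $\pi_{j+m}\lesssim\pi_j^2$.
- If (I) holds at $j$, then $\pi_{j+m}\lesssim\pi_{j+1}\pi_{j-1}$.
- If (II) holds at both, multiplication gives $\sigma_{j+m}\lesssim\sigma_{j-1}\pi_{j-1}\lesssim\pi_{j-1}^{3/2}$, so $\pi_{j+m}\lesssim\pi_{j-1}^{5/2}$.

For a large constant $C$, the numbers $L_j=-\log(C\pi_j)$ are therefore eventually positive and satisfy

$$L_{j+m}\ge\min\big(2L_j,\ L_{j+1}+L_{j-1},\ \tfrac52L_{j-1}\big).$$

Let $\omega=\min(2^{1/m},(5/2)^{1/(m+1)})$. Since $\omega+\omega^{-1}\ge2$, induction shows that $L_j/\omega^j$ is eventually bounded below by a positive constant. As $\sigma_j^2\lesssim\pi_j$, the order is at least $\omega$. For $n\ge3$ we have $2^{1/m}<5/4$, and then $\omega=2^{1/m}$. ∎

## 3. Nearly Nilpotent Error Matrices

We now describe a situation in which the choice of $q$ has almost no effect. Let $c$ be the first coordinate vector, and let $J$ have ones on its superdiagonal and zeros elsewhere. Put $E_*=\kappa J$, where $0<\kappa\le\frac14$.

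At $E=E_*$ the matrix with rows $c^TW_0,\dots,c^TW_{n-1}$ is $\operatorname{diag}(1,\kappa,\dots,\kappa^{n-1})$. Choose a closed ball $\mathcal K$ about $E_*$, of radius at most $\kappa/2$, on which this matrix is nonsingular. Let $\mathcal K'$ be the concentric ball of half the radius. Uniformly for $E\in\mathcal K$,

$$\|x\|\asymp\max_{0\le j<n}|c^TW_jx|,\tag{3.1}$$

where $\asymp$ means that each side is at most a constant multiple of the other. The numbers $c^TW_jx$ are the observer coordinates familiar from linear control theory.

In Sections 3–5 we take $\sigma=c^Ts$. Then $c^Tu=1$, $\|u\|\ge1$ and $\|v\|\le\rho$. Put

$$b_i=c^TW_iu,\qquad \mu_i=\max_{l\ge i}\max(|a_l|,|b_l|).$$

**LEMMA 2.** *Let $E\in\mathcal K$ and $\mu_1\le1$. For any vector $x$, with $\xi_l=c^TW_lx$, and any $i\ge0$,*

$$\|W_ix-\xi_iu\|\le C\Big(\mu_1|\xi_i|+\max_{l>i}|\xi_l|+\mu_{i+1}\|x\|\Big),\tag{3.2}$$

*where $C$ depends only on $\mathcal K$. Consequently $|v^TW_ix-\xi_i|$ is at most $\rho$ times the right side.*

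*Proof.* Equation (2.2) gives $W_iW_j=W_{i+1}W_{j-1}+a_jW_i-a_{i+1}W_{j-1}$ for $j\ge1$. Applying this $j$ times, we find

$$c^TW_j(W_ix-\xi_iu)=\xi_{i+j}-\xi_ib_j+\sum_{l=0}^{j-1}(a_{j-l}\xi_{i+l}-a_{i+l+1}\xi_{j-l-1}).$$

This vanishes for $j=0$. For $j\ge1$, each term is bounded by a constant multiple of one of the three terms in (3.2). Now use (3.1). The last assertion holds because $v^Tu=1$. ∎

Under the same hypotheses $\|u\|\asymp1$. Taking $x=u$ in the lemma and using (2.1)–(2.3), we obtain

$$\|Eu\|=O(\mu_1),\qquad\|E^+-E\|=O\big(\rho(\mu_1+\|g\|)\big),\tag{3.3}$$

$$a_i^+=b_i-v^TW_{i-1}g+O\big(\rho(\mu_1|b_i|+\mu_{i+1})\big)\qquad(1\le i\le n).\tag{3.4}$$

Put $r=c^Ts^+/\sigma$ and $d_i=b_{i+1}-a_{i+1}-c^TW_ig$. Multiplication of (2.4) by $c^T$ gives

$$r\sum_{l=0}^n(-1)^la_l^+=\sum_{l=0}^{n-1}(-1)^ld_l.\tag{3.5}$$

If $r\ne0$, then $u^+$ is defined, and

$$b_i^+=\sum_{l=i}^{n-1}(-1)^{l-i}\big(d_l/r+a_{l+1}^+\big)\qquad(1\le i\le n-1).\tag{3.6}$$

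In both applications below, $\rho\mu_1$ is small and the leading terms of these recurrences do not depend on $v$.

## 4. The Worst Case for Bounded ρ

In this section $\rho\le R$, and constants may depend on $n$, $\mathcal K$ and $R$. We choose the vectors $g$ as the run proceeds, report the values $f^+=f+s+\sigma g$ to the rule, and afterwards find a function taking these values.

We need some polynomials. With $(i)_l=i(i+1)\cdots(i+l-1)$, let

$$G_{i,j}(z)=\sum_{l\ge0}(i)_l(j)_l\,z^l/l!.$$

Comparison of coefficients gives the classical contiguous relations

$$G_{i,j+1}-G_{i,j}=izG_{i+1,j+1},\qquad G_{i+1,j}-G_{i,j}=jzG_{i+1,j+1}.$$

For $0\le i\le n-1$ put $V_{2i-1}=G_{i-n+1,\,i}$ and $V_{2i}=G_{i-n+1,\,i+1}$. These have degree less than $n$ and constant term 1. They satisfy

$$V_j-V_{j-1}=\lambda_jzV_{j+1}\qquad(0\le j\le2n-3),\tag{4.1}$$

where $\lambda_{2i}=i-n+1$ and $\lambda_{2i+1}=i+1$ are nonzero integers. Moreover,

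$$V_{-1}=V_{2n-3}=1,\qquad V_{2n-4}=1-(n-1)z.$$

Write $V_0=\sum\beta_iz^i$. Given $\eta>0$, call $(E,u)$ *prepared at scale $\tau$* if

$$a_n=0,\qquad|a_i|\le\eta\tau^i,\qquad|b_i-\beta_i\tau^i|\le\eta\tau^i\qquad(1\le i<n).$$

**LEMMA 3.** *There are positive constants $\eta,\zeta_0,C$ with the following property. Suppose that $0<\tau\le\zeta\le\zeta_0$, $0<|\sigma|\le\zeta$, $E\in\mathcal K'$, and $(E,u)$ is prepared at scale $\tau$. In the next $2n-1$ steps the vectors $g$ can be chosen, each before the corresponding $v$ is known, so that for all choices of $v$ with $\rho\le R$:*

*(a) $g=0$ except at the last step but one, where $\|g\|\le C\tau\|s\|$;*

*(b) at each step, $\|E^+-E\|\le C\tau$ and $0<\|s^+\|\le C\tau\|s\|$;*

*(c) the final pair is prepared at scale $\zeta\tau$, and the initial and final values of $\sigma$ satisfy $|\sigma_{\rm fin}|\asymp\tau^{4n-4}\sigma_{\rm in}^2$.*

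*Proof.* Number the steps $0,\dots,2n-2$. At each of them we shall have $\mu_1+\|g\|=O(\tau)$. Thus (3.3) gives the first part of (b), and keeps $E$ in $\mathcal K$ when $\zeta_0$ is small.

*Steps $0,\dots,2n-4$.* Take $g=0$. Put $\hat a_i=a_i/\tau^i$ and $\hat b_i=b_i/\tau^i$, and form the polynomials $\hat a=\sum\hat a_iz^i$ and $\hat b=\sum\hat b_iz^i$. Suppose their coefficients are bounded and $|\hat b_1-\hat a_1|\ge\frac12$. Then (3.4)–(3.6) give, coefficient by coefficient,

$$\frac r\tau=\hat b_1-\hat a_1+O(\tau),\qquad\hat a^+=\hat b+O(\tau),\qquad\hat b^+=\frac{\hat b-\hat a}{(\hat b_1-\hat a_1)z}+O(\tau).$$

Without the error terms, this map sends $(V_{j-1},V_j)$ to $(V_j,V_{j+1})$, by (4.1), and it is Lipschitz near each of these pairs. Hence $(\hat a,\hat b)$ lies within $O(\eta+\tau)$ of $(V_{j-1},V_j)$ before step $j$, for $j\le2n-3$. Fix $\eta$ so small that the suppositions hold throughout for all small $\tau$. Then $|r|\asymp\tau$ at these steps, and $|a_1|\asymp\tau$ after them.

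Certain coefficients vanish exactly. If $\mu_{i+1}=0$ for some $i\ge1$, then (3.4) gives $a_l^+=0$ for $l>i$, and (3.6) gives $b_l^+=0$ for $l\ge i$. If also $b_i=0$, then (3.4) gives $a_i^+=0$. Two steps therefore turn $\mu_{i+1}=0$ into $\mu_i=0$. Initially $\mu_n=0$, so before step $2n-3$ we have

$$\mu_2=0,\qquad b_1=0.$$

*Step $2n-3$.* Put $\phi=\zeta\tau$ and $\epsilon=\tau|\sigma|\le\zeta\tau$, using the current $\sigma$. Choose $g$ by

$$c^TW_ig=\epsilon\beta_i\phi^i\qquad(0\le i<n).$$

By (3.1), $\|g\|=O(\epsilon)$, as (a) requires. The remainder in (3.4) is zero, and Lemma 2 with $x=g$ gives

$$a_{i+1}^+=-\epsilon\phi^i(\beta_i+O(\zeta))\qquad(0\le i<n).\tag{4.2}$$

Here $d_0=-a_1-\epsilon$, and $d_i=-\epsilon\beta_i\phi^i$ for $i\ge1$. Equations (3.5) and (3.6) give $|r|\asymp\tau$ and

$$b_i^+=O(\epsilon\phi^i/\tau)=O(\zeta\epsilon\phi^{i-1})\qquad(1\le i<n).\tag{4.3}$$

*Step $2n-2$.* Take $g=0$. The current coefficients are those in (4.2) and (4.3), so

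$$\mu_{i+1}=O(\epsilon\phi^i),\qquad d_i=\epsilon\phi^i(\beta_i+O(\zeta))\qquad(0\le i<n).$$

By (3.4), $a_n^+=0$, and $a_i^+=O(\epsilon\phi^i/\tau)=O(\zeta\phi^i)$ for $1\le i<n$. Equations (3.5) and (3.6) now give

$$r=\epsilon(1+O(\zeta)),\qquad b_i^+=\phi^i(\beta_i+O(\zeta)).$$

For small $\zeta_0$ the new pair is prepared at scale $\phi$. The first $2n-2$ ratios $|r|$ are comparable to $\tau$, and the last to $\tau^{2n-2}|\sigma_{\rm in}|$. This completes (b) and (c). ∎

**THEOREM 2.** *Let $n\ge2$ and $\varepsilon>0$, and let any rule of class 0 be given. There are a $C^2$ map $f:\mathbb R^n\to\mathbb R^n$, a zero $x^*$ and starting data such that*

$$f'(x^*)=I,\qquad\sup\|f''\|\le\varepsilon,\qquad\|e_k\|,\|E_k\|\le\varepsilon\quad(k\ge0),$$

*and the run converges to $x^*$ with order at most $2^{1/(2n-1)}$.*

*Proof.* Take $\kappa\le\varepsilon/2$, and then take $\zeta$ small. Let $x_0=0$, $E_0=E_*$ and $\sigma_0=\zeta$. Determine $u_0$ by $b_i=\beta_i\zeta^i$, and put $f_0=-\sigma_0B_0u_0$.

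Apply Lemma 3 repeatedly, with scales $\tau_h=\zeta^{h+1}$ for $h=0,1,\dots$. The total change in $E$ is $O(\zeta)$, so $E$ stays in $\mathcal K'$ and the process continues indefinitely. We may suppose that $\|s_{k+1}\|\le\|s_k\|/10$ for all $k$. Then $x_k$ has a limit $x^*$, and $\|e_k\|\asymp|\sigma_k|$.

Let $L_h=-\log|\sigma_{(2n-1)h}|$. Part (c) gives $L_{h+1}\le2L_h+O(h+1)$, so $L_h=O(2^h)$. The order is thus at most $2^{1/(2n-1)}$.

It remains to construct $f$. Let $k_h$ be the step of cycle $h$ at which $g\ne0$. Let $\psi$ be a smooth function equal to 1 for $\|x\|\le\frac14$ and to 0 for $\|x\|\ge\frac12$. Set

$$f(x)=f_0+x+\sum_{h\ge0}\sigma_{k_h}g_{k_h}\,\psi\Big(\frac{x-x_{k_h+1}}{\|s_{k_h}\|}\Big).$$

By (a), the $h$th term has $C^2$ norm $O(\tau_h)$. Hence $f$ is $C^2$ and $\sup\|f''\|=O(\zeta)$. The geometric decrease of the steps gives

$$\|x_j-x_{k+1}\|\le\tfrac19\|s_k\|\quad(j>k),\qquad\|x_j-x_{k+1}\|\ge\tfrac89\|s_k\|\quad(j\le k).$$

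The $h$th cutoff therefore equals 1 at $x_j$ if $j>k_h$, and 0 otherwise. It follows that $f(x_j)$ is the reported value $f_j$, so the rule applied to $f$ reproduces the run. Each cutoff is constant near $x^*$, whence $f'(x^*)=I$. Finally, $f(x^*)=-\lim B_ks_k=0$. ∎

**COROLLARY.** *For $n\ge3$, Eq. (1.6) holds and Broyden's method attains the supremum. For $n=2$,*

$$1.2574\ldots=(5/2)^{1/4}\le\Omega_2(0)\le2^{1/3}=1.2599\ldots.$$

*Proof.* Theorem 2 gives the upper bounds. Broyden's method converges, with $B_k$ and $B_k^{-1}$ bounded, from a neighbourhood depending only on $K$; see [5], or the case $\alpha=0$ of Theorem 4 below. Theorem 1 then gives the lower bounds. ∎

## 5. Slow Convergence on a Given System

The system in Theorem 2 was made to suit the rule. We next show that a barrier of nearly the same height is present in ordinary systems.

Let $f$ be $C^1$ near $x^*$, and recall that $N(x)=A^{-1}f(x^*+x)-x$. Suppose there are $\nu\ge1$, a constant $C_0$ and orthonormal vectors $c,\bar c$ such that, for all small $x$,

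$$\|N(x)\|\le C_0\|x\|^{1+\nu},\tag{5.1a}$$

$$|\bar c^{\,T}N(x)|\ge\|x\|^{1+\nu}/C_0\quad\text{if }x/\|x\|\text{ is within }1/C_0\text{ of }\pm c.\tag{5.1b}$$

For a $C^2$ system, Taylor's theorem gives (5.1) with $\nu=1$ as soon as

$$A^{-1}f''(x^*)[c,c]\ \text{ is not a multiple of }c\text{ for some unit vector }c.\tag{5.2}$$

Let $\omega=\omega_n(\nu)>1$ be the unique positive root of

$$\omega^{2n+1}=(1+\nu)\omega+\nu.\tag{5.3}$$

**THEOREM 3.** *Let $n\ge2$ and let (5.1) hold. Fix $R\ge1$, $\varepsilon>0$ and $0\le\alpha<\omega-1$. There is a nonempty open set of pairs $(x_0,B_0)$ from which, for every choice of vectors $q_k$ satisfying (1.4), the run is defined and:*

*(a) $\|e_k\|,\|E_k\|\le\varepsilon$ for all $k$;*

*(b) $\omega^{-k}\log(1/\|e_k\|)$ has a positive finite limit, so the order is exactly $\omega$;*

*(c) $E_k$ converges to a nilpotent matrix of rank $n-1$.*

*Proof.* An orthogonal change of variables makes $c$ and $\bar c$ the first and last coordinate vectors, and preserves $\rho$. Use the notation of Section 3, with $\kappa\le\varepsilon/2$.

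When $E=E_*$ and $\mu_1=0$, we have $u=c$ and $c^TW_{n-1}=\kappa^{n-1}\bar c^{\,T}$. By (5.1) and continuity we may therefore shrink $\mathcal K$ so that

$$|c^TW_{n-1}N(x)|\asymp\|x\|^{1+\nu}\tag{5.4}$$

whenever $E\in\mathcal K$, $\mu_1$ and $x$ are small, and the direction of $x$ is close to that of $\pm u$.

*Logarithmic variables.* When $a_1,\dots,a_n$ and $b_1,\dots,b_{n-1}$ are nonzero, define $X=(L,\ell_0,\dots,\ell_{2n-2})$ by

$$|\sigma|=\exp(-L),\qquad|a_i|=\exp(-\ell_0-\ell_2-\dots-\ell_{2i-2}),\qquad|b_i|=\exp(-\ell_1-\ell_3-\dots-\ell_{2i-1}).$$

Define also

$$\ell_{2n-1}=\nu L-\ell_1-\ell_3-\dots-\ell_{2n-3},$$

and let $M$ be the linear map $X\mapsto(L+\ell_0,\ell_1,\dots,\ell_{2n-1})$.

In the coordinates $L,\ L+\ell_0,\ L+\ell_0+\ell_1,\dots$, the map $M$ is a companion matrix with characteristic polynomial

$$z^{2n}-z^{2n-1}+\dots+z^2-z-\nu=\frac{z^{2n+1}-(1+\nu)z-\nu}{z+1}.$$

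The root $\omega$ is simple. Every root satisfies $|z|^{2n+1}\le(1+\nu)|z|+\nu$, with equality only if $z>0$, so all the other roots have modulus less than $\omega$. Thus $\omega^{-k}M^k$ converges to a projection onto the line through the eigenvector $X_*$ given by

$$L=1,\qquad\ell_j=(\omega-1)\omega^j\quad(0\le j\le2n-1).$$

Since $\alpha<\omega-1$, for a small fixed $\eta>0$ this vector lies in the open cone

$$\Gamma:\qquad L>0,\qquad\ell_0>(\alpha+\eta)L,\qquad\ell_{j+1}-\ell_j>\eta L\quad(0\le j\le2n-2).$$

*One step.* Suppose that $E\in\mathcal K'$, $X\in\Gamma$ and $L$ is large. Suppose also that $x$ lies in a fixed small ball on which (5.1) and $\|N(x)\|\le\|x\|/2$ hold. Put $\epsilon=\exp(-\eta L)$. The inequalities defining $\Gamma$, together with (1.4), imply

$$|a_i|\le\epsilon|a_{i-1}|,\quad|b_i|\le\epsilon|a_i|\quad(1\le i\le n),\qquad|\sigma|^\nu\le\epsilon|a_n|,\tag{5.5a}$$

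$$|a_{i+1}|\le|a_1||b_i|\quad(1\le i<n),\qquad\rho|a_1|\le R\epsilon.\tag{5.5b}$$

In particular $\mu_i=|a_i|$ for $i\ge1$.

We have $\|x\|\le2\|f\|=O(|\sigma|)$ and $x^+=-Es-N(x)$. By (3.3), $\|x^+\|=O(\epsilon|\sigma|)$. Hence $x=-\sigma(u+O(\epsilon))$ and $\|x^+\|\le\|x\|$. From (5.1a) and (5.4),

$$\|g\|=O(|\sigma|^\nu),\qquad|c^TW_{n-1}g|\asymp|\sigma|^\nu.$$

Equation (3.3) now gives $\|E^+-E\|=O(\epsilon)$, so $B^+$ is nonsingular. For $1\le i<n$, both $\mu_{i+1}$ and $\|g\|$ are $O(|a_1||b_i|)$. Therefore (3.4) and (5.5b) give

$$a_i^+=b_i(1+O(\epsilon))\qquad(1\le i<n).$$

Lemma 2, with $x=g$ and $i=n-1$, gives

$$a_n^+=-c^TW_{n-1}g+O(\epsilon\|g\|),\qquad\text{so that}\qquad|a_n^+|\asymp|\sigma|^\nu.$$

By (5.5a), $a_i^+=O(\epsilon|a_i|)$ and $d_{i-1}=-a_i(1+O(\epsilon))$ for $1\le i\le n$. Equations (3.5) and (3.6) then give

$$r=-a_1(1+O(\epsilon)),\qquad b_i^+=(a_{i+1}/a_1)(1+O(\epsilon))\quad(1\le i<n).$$

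Thus $X^+$ is defined. Taking logarithms, we have proved, uniformly over all permitted $v$, that

$$X^+=MX+O(1),\qquad\|E^+-E\|=O(\exp(-\eta L)).\tag{5.6}$$

*The whole run.* For large $\Lambda$, consider the starting data for which $x_0$ is interior to the small ball, $E_0$ is interior to the ball about $E_*$ with half the radius of $\mathcal K'$, and $\|X_0-\Lambda X_*\|<1$. These conditions define an open set.

The set is not empty. The matrix $E_*+zc^T$ has $a_i=-\kappa^{i-1}z_i$, so a small vector $z$ produces the required $a_i$. The required $b_i$ then determine $u_0$, by (3.1). The inverse function theorem supplies a small $x_0$ with $f(x_0)=-\exp(-\Lambda)B_0u_0$.

If (5.6) holds at the first $k$ steps, then $\|M^j\|=O(\omega^j)$ gives

$$\|\omega^{-k}X_k-\Lambda X_*\|\le C,$$

with $C$ independent of $k$ and $\Lambda$. For large $\Lambda$ this implies $X_k\in\Gamma$ and $L_k\ge\Lambda\omega^k/2$. The total change in $E$ is $O(\sum_j\exp(-\eta\Lambda\omega^j/2))$, so $E_k\in\mathcal K'$. By induction, (5.6) holds at every step, and (a) follows for large $\Lambda$.

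Write $X_{j+1}=MX_j+\Delta_j$, with $\Delta_j$ bounded. Dominated convergence in

$$\omega^{-k}X_k=\omega^{-k}M^kX_0+\sum_{j<k}\omega^{-j-1}(M/\omega)^{k-1-j}\Delta_j$$

shows that $\omega^{-k}X_k$ converges. The first component of the limit is at least $\Lambda/2$. Since $\|e_k\|\asymp|\sigma_k|$, this proves (b).

The changes in $E_k$ are summable and $a_1,\dots,a_n$ tend to zero, so $E_k$ has a nilpotent limit. This limit lies within $\kappa/2$ of $\kappa J$, and hence has rank $n-1$. ∎

**COROLLARY 1.** *Let $f$ be $C^2$ and satisfy (5.2), and fix $R\ge1$. Every neighbourhood of $(x^*,A)$ contains a nonempty open set of starting data from which all runs with $\rho_k\le R$ have order exactly $\omega_n(1)<3^{1/(2n)}$.*

*Proof.* Take $\nu=1$ and $\alpha=0$. By (5.3), $\omega^{2n}=2+1/\omega<3$. ∎

**COROLLARY 2.** *For every $\alpha\ge0$, $\ \Omega_n(\alpha)\le\max(\omega_n(1),1+\alpha)$.*

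*Proof.* For $\nu\ge1$, the map $f(x)=x+|c^Tx|^{1+\nu}\bar c$ satisfies (1.5) and (5.1). Hence $\Omega_n(\alpha)\le\omega_n(\nu)$ whenever $\omega_n(\nu)>1+\alpha$. The root $\omega_n(\nu)$ increases continuously to infinity with $\nu$. ∎

## 6. A Method with Unbounded ρ

We now construct a rule that makes nearly full use of the freedom in (1.4). It carries a matrix $P$ measuring the uncertainty of $B$ in each direction. Such matrices, updated as in sequential least squares, were introduced into quasi-Newton methods by Thomas [15]; see also [9].

Fix $0\le\alpha\le1$ and put $P_0=I$. At each step take $\sigma=\|s\|$, so that $u$ is a unit vector. Let $\gamma=(u^TPu)^{1/2}$. Let $\delta=\sigma(1-\log\sigma)$ if $\sigma\le1$, and $\delta=1$ otherwise. Define

$$v=\begin{cases}Pu/\gamma^2&\text{if }\gamma\ge\delta^\alpha\quad\text{(a weighted step)},\\u&\text{otherwise}\quad\text{(a Broyden step)},\end{cases}\tag{6.1}$$

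$$P^+=(I-vu^T)P(I-uv^T)+\delta^2vv^T.\tag{6.2}$$

The rule is $q=B^{-T}v$. Equations (6.1) and (6.2) require $O(n^2)$ operations and no further values of $f$.

**THEOREM 4.** *This rule satisfies (1.4) with $R=1$. Under (1.5), if $\|e_0\|$ and $\|E_0\|$ are small in terms of $K$, the run converges to $x^*$ with $\|E_k\|\le\frac15$ for all $k$. If also $\alpha>0$, its order $\omega$ satisfies, for every integer $p\ge1$,*

$$\frac1{\log\omega}\le\frac1{\log(1+\alpha)}+\frac{n+p}{\log(1+p)}.\tag{6.3}$$

*Proof.* Note that $\delta\le\delta^\alpha\le1$. At a weighted step,

$$P^+=P-(\gamma^2-\delta^2)vv^T\preceq P,\qquad u^TP^+u=\delta^2.$$

At a Broyden step, $P^+$ is the direct sum of the compression of $P$ to $u^\perp$ and the number $\delta^2$. Hence $0\preceq P\preceq I$ throughout. A weighted step has $\rho\le1/\gamma\le\delta^{-\alpha}$, and a Broyden step has $\rho=1$. This proves (1.4). For $\alpha=0$ the rule is Broyden's method.

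*Convergence.* Since $E^+=E(I-uv^T)+gv^T$, Eq. (6.2) and Cauchy's inequality show inductively that, for every vector $x$,

$$\|E_kx\|\le\Phi_k(x^TP_kx)^{1/2},\qquad\Phi_k^2=\|E_0\|^2+\sum_{j<k}\|g_j\|^2/\delta_j^2.\tag{6.4}$$

For small starting errors $\sigma_0\le2\|x_0\|$. Suppose that $\Phi_k\le\frac15$ and that $\sigma_j\le2^{-j}\sigma_0$ for $j\le k$. Then $x_0,\dots,x_{k+1}$ lie in a small ball on which $\|N(x)\|\le\|x\|/2$. For $j\le k$ it follows that

$$\|x_j\|\le3\sigma_j,\qquad\|x_{j+1}\|\le4\sigma_j,\qquad\|g_j\|\le4K\sigma_j.$$

Consequently

$$\Phi_{k+1}^2\le\|E_0\|^2+16K^2\sum_{j\ge0}(1-\log\sigma_0+j\log2)^{-2}\le\tfrac1{25},$$

if the starting errors are small in terms of $K$. In particular $\|g_k\|\le\delta_k/5$. Equations (2.1) and (6.4) give

$$\sigma_{k+1}/\sigma_k\le\tfrac14(\gamma_k+\delta_k)\le\tfrac12\max(\gamma_k,\delta_k)\le\tfrac12.\tag{6.5}$$

This closes the induction and proves convergence.

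*Order.* Let $\alpha>0$, and assume that the run does not terminate. Put $L_k=-\log\sigma_k$, so that $-\log\delta_k=(1-o(1))L_k$. Let

$$m=\Big\lceil\frac{\log(1+p)}{\log(1+\alpha)}\Big\rceil,\qquad h=n+p+m-1.$$

Among the $h$ steps beginning with step $k$, there are at least $m$ Broyden steps or at least $n+p$ weighted steps. At a Broyden step, (6.5) gives $\sigma^+\le\delta^{1+\alpha}$. In the first case, therefore,

$$L_{k+h}\ge(1-o(1))(1+p)L_k.\tag{6.6}$$

In the second case put $T=\delta_k$, and consider $S=P+T^2I$ during these steps. We have $\delta\le T$ and $T^{2n}\le\det S\le2^n$.

At a weighted step $S^+\preceq S$. The eigenvalues of $S^{-1}S^+$ then lie in $(0,1]$, and their product is at most the least of them. Thus

$$\frac{\det S^+}{\det S}\le\frac{u^TS^+u}{u^TSu}\le\frac{2T^2}{\gamma^2}.$$

At a Broyden step, the direct sum description of $P^+$ gives

$$\frac{\det S^+}{\det S}=(\delta^2+T^2)\,u^TS^{-1}u\le2.$$

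Multiplying these inequalities shows that the product of the $\gamma$'s over the weighted steps is $O(T^p)$. At each such step (6.5) gives $\sigma^+\le\gamma\sigma$. Hence $\sigma_{k+h}=O(\delta_k^{1+p})$, and (6.6) holds again.

The order is therefore at least $(1+p)^{1/h}$, which implies (6.3). ∎

The last term of (6.3) also measures the cost of a finite-difference Newton method that uses each Jacobian for $p$ steps; see Brent [2].

**COROLLARY.** *Inequality (1.7) holds for $n\ge2$ and $3^{1/(2n)}-1\le\alpha\le1$. As $n\to\infty$,*

$$\Omega_n(\beta/n)=1+\frac{\beta+o(1)}n\quad\text{for fixed }\beta>\tfrac12\log3,$$

$$\Omega_n(\alpha)\ge1+(1-o(1))\frac{\log n}n\quad\text{for fixed }0<\alpha\le1.$$

*Proof.* Combine Theorem 4 with the corollaries of Theorem 3. For $p=\lceil n/\log n\rceil$, the last term of (6.3) is $(1+o(1))n/\log n$. ∎

## 7. Consequences for Particular Methods

A. *Methods with bounded $\rho$.* The projected update of Gay and Schnabel [7] preserves earlier secant equations, and restarts when $\rho$ would exceed a fixed tolerance. The column-updating method [12], with the column chosen by the largest component of the step, has $\rho\le\sqrt n$. Both are of class 0. For $n\ge3$, neither they nor any other rule of that class can guarantee a higher order than Broyden's method. Since a finite-difference Newton step uses $n+1$ evaluations, none of them can guarantee its order of $2^{1/(n+1)}$ per evaluation.

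B. *The choice $q=A^{-T}s$.* Broyden [4] regarded this choice as attractive but not realisable, because it requires the Jacobian. It has $\rho\le(1+\|E\|)/(1-\|E\|)$ when $\|E\|<1$. Taking $R=3$ and $\varepsilon\le\frac12$ in Theorem 3, we see inductively that it satisfies (1.4) on the open set found there. On that set its order is the same as that of Broyden's method.

C. *Methods with growing $\rho$.* For any fixed $0<\alpha\le1$, the rule of Section 6 guarantees order $1+(1-o(1))(\log n)/n$, without any assumption of general position. For large $n$ it thus improves the guaranteed number of steps per doubling of digits by a factor proportional to $\log n$ over every rule of class 0. Its matrices remain close to $A$ in exact arithmetic. We make no claim about its behaviour under rounding.

In terms of guaranteed order, this answers the question raised in [4] for $n\ge3$. While $\rho$ is bounded, preserving earlier secant information gives no advantage over norm reduction. When $\rho$ may grow, it gives a substantial advantage for large $n$, measured by (1.7).

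The results do not cover line searches, corrections of rank two, or methods that omit some updates, such as Barnes's safeguard [1]. We have not determined $\Omega_2(0)$ exactly, nor the sharp behaviour of $\Omega_n(\beta/n)$ for $0<\beta<\frac12\log3$.
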